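# Growth of the continuous dependence constant in a controlled multi-species Cahn–Hilliard–Keller–Segel tumor model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the Lipschitz constant of the control-to-state map of a two-dimensional Cahn–Hilliard–Keller–Segel model depends on the upper bound $M$ of the nonnegative control. In the norms used by Colli, Gilardi, Signori and Sprekels, and for all data covered by their theory, the constant is at least of order $M^{3/4}$ as $M\to\infty$. More precisely, the orders are at least $M^{1/4}$ for the signal, $M^{1/2}$ for the vasculature, and $M^{3/4}$ for the time derivative of the vasculature.

We prove matching upper bounds under additional assumptions: the chemotactic coefficient $\chi_a$ is such that $\chi_a(1-\chi_a)$ lies below an absolute constant, the initial vasculature is bounded, and the initial signal is Lipschitz continuous and larger than $\chi_a$. Under these assumptions, the tumor, its chemical potential and the nutrient have Lipschitz constants independent of $M$.

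**AMS (MOS) Subject Classification:** 35B30, 35B45, 35K55, 49K40, 92C17.

## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded domain with smooth boundary $\Gamma$, let $T>0$, and put $Q:=\Omega\times(0,T)$. We are concerned with the system

$$\partial_t\varphi-\Delta\mu+\chi_\varphi\Delta n=-m\varphi+\mathbb h(\varphi),\qquad \mu=-\Delta\varphi+F'(\varphi),\tag{1.1}$$

$$\partial_tn-\Delta n=(\chi_\varphi+c_\varphi)\varphi+c_nn+c_\sigma\sigma+c_0,\tag{1.2}$$

$$\partial_ta-\Delta a+\chi_a\operatorname{div}(a\nabla\sigma)=a-a^2+u,\tag{1.3}$$

$$\partial_t\sigma-\Delta\sigma=1-\sigma+a(\chi_a-\sigma)\tag{1.4}$$

in $Q$, with homogeneous Neumann conditions and initial data $\varphi_0,n_0,a_0,\sigma_0$. Here $\varphi$ is the tumor fraction, $\mu$ its chemical potential, $n$ a nutrient, $a$ the tumor-induced vasculature, and $\sigma$ the signal guiding it. The control $u$ takes values in $[0,M]$.

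The model goes back to [1] and was analyzed in [2]. The controlled version is due to Colli, Gilardi, Signori and Sprekels [3]. Their differentiability result, and hence their optimality conditions, rest on an estimate of the difference of two states by $K_2\|u_1-u_2\|_{L^2(Q)}$, where $K_2$ depends on $M$. The Gronwall factor in their proof involves the exponential of a multiple of $\int_Qa^4$, and this integral is at least of order $M^2$ for $u\equiv M$.

It is natural to ask whether $M$ has to enter at all. The control does not appear in the equations for differences, except through $u_1-u_2$. The signal stays in $[0,1]$, and the terms $-a^2$ and $-a\sigma$ damp more strongly as $a$ grows. Indeed, without the chemotactic term, the energy estimate for $a_1-a_2$ is independent of $M$.

We show that the best constant is nevertheless at least of order $M^{3/4}$, for every $\chi_a\in(0,1)$ and all admissible data. A short, finely striped pulse of the control converts a fixed difference of two signals into a difference of size $M^{1/2}$ between the vasculatures. This difference has a nonzero local mean and is created in a time of order $M^{-1/2}$, which produces the exponent $3/4$.

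We then show that this example is extremal when $\chi_a(1-\chi_a)$ is small and the initial data satisfy (2.5) below. In that regime the exponential bound improves to $M^{3/4}$, and the tumor is not affected by the amplification. For the remaining values of $\chi_a$ we prove only the lower bounds.

Let us place this in context. Control problems for related systems are treated in [4, 7]. Bounds for solutions of chemotaxis–consumption systems are proved in [10, 13, 14], and their dependence on the parameters of a logistic Keller–Segel model is studied in [9]. We know of no earlier lower bound, or sharp upper bound, for the Lipschitz constant of such a system in terms of the size of the control.

Our upper bounds use Bernstein's method and several known devices: an exponential substitution as in [6], powers of the signal as weights for gradients as in [8], functionals combining the density with the gradient of the signal as in [15], and the curvature estimate on $\Gamma$ as in [12]. The additional ingredient is a function of a solution and its linearization, constructed from a single convex potential. In its evolution equation, all terms containing the gradient of the density or of its variation cancel.

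Section 2 contains the statements, and Section 3 proves the lower bounds. A differential inequality is derived in Section 4 and turned into pointwise estimates in Section 5. The upper bounds are deduced in Section 6.

## 2. Statement of the problem and results

We set $H:=L^2(\Omega)$, $V:=H^1(\Omega)$ and $W:=\{v\in H^2(\Omega):\partial_{\boldsymbol n}v=0\}$, and omit the interval $(0,T)$ from the notation for Bochner spaces. The norm of $L^2(Q)$ is denoted by $\|\cdot\|_Q$.

The hypotheses of [3, Section 2] on the structure and on the initial data are in force throughout. In particular,

$$m>0,\quad \chi_\varphi,\chi_a\in(0,1),\quad \mathbb h\in W^{2,\infty}(\mathbb R),\quad 0<a_0\in V,\quad n_0,\sigma_0\in W,\quad 0\le\sigma_0\le1 .$$

The potential $F$ is of class $C^4$ on its open domain $D(F)$, and the quartic and logarithmic potentials are admitted. The remaining conditions on $F$, $\mathbb h$ and $\varphi_0$ enter only through the results of [3]. We put $\mathcal U_M:=\{u\in L^\infty(Q):0\le u\le M\}$ and

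$$\mathcal X_1:=H^1(V^*)\cap L^\infty(V)\cap L^2(W),\qquad \mathcal X_2:=L^2(V),$$

$$\mathcal X_3:=H^1(V^*)\cap L^\infty(H)\cap L^2(V),\qquad \mathcal X_4:=H^1(H)\cap L^\infty(V)\cap L^2(W).$$

We use the following facts from [3, Sections 2 and 7]. Every $u\in\mathcal U_M$ has a unique state $\mathcal S(u)=(\varphi,\mu,a,n,\sigma)$, with $a,\sigma\in\mathcal X_4$, $a>0$ and $0\le\sigma\le1$. With $\mathcal X:=\mathcal X_1\times\mathcal X_2\times\mathcal X_3\times\mathcal X_4\times\mathcal X_4$, one has

$$\|\mathcal S(u_1)-\mathcal S(u_2)\|_{\mathcal X}\le K_2\|u_1-u_2\|_Q\qquad\text{for }u_1,u_2\in\mathcal U_M.\tag{2.1}$$

Moreover, $\mathcal S$ is differentiable in $\mathcal X$ along segments of $\mathcal U_M$, and its derivative solves the linearized system with zero initial data.

Let $K_2(M)$ be the best constant in (2.1). Denote by $\delta$ the difference of the components of two states. We define $L_0(M),\dots,L_3(M)$ as the best constants for which

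$$\|\delta\varphi\|_{\mathcal X_1}+\|\delta\mu\|_{\mathcal X_2}+\|\delta n\|_{\mathcal X_4}+\|\delta\sigma\|_{L^\infty(Q)\cap L^2(V)}\le L_0\|u_1-u_2\|_Q,\tag{2.2}$$

$$\|\delta\sigma\|_{\mathcal X_4}\le L_1\|u_1-u_2\|_Q,\qquad\|\delta a\|_{L^\infty(H)\cap L^2(V)}\le L_2\|u_1-u_2\|_Q,\tag{2.3}$$

$$\|\partial_t\delta a\|_{L^2(V^*)}\le L_3\|u_1-u_2\|_Q\tag{2.4}$$

hold on $\mathcal U_M$.

**Theorem 2.1.** *There are a nonnegative function $h\in L^\infty(Q)$ and constants $c,M_0>0$ with the following property. For every $M\ge M_0$ there is a control $u$ such that $u,u+h\in\mathcal U_M$ and the difference of their states satisfies*

$$\|\nabla\delta\sigma\|_{L^\infty(H)}\ge cM^{1/4},\qquad\|\delta a\|_{L^\infty(H)}\ge cM^{1/2},\qquad\|\partial_t\delta a\|_{L^2(V^*)}\ge cM^{3/4}.$$

*In particular, $\liminf_{M\to\infty}M^{-j/4}L_j(M)>0$ for $j=0,1,2,3$.*

Since $h$ does not depend on $M$, a stronger norm for $u_1-u_2$ (such as that of $L^\infty(Q)$) would not remove the growth.

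**Theorem 2.2.** *There is an absolute constant $\kappa_*>0$ with the following property. Suppose that*

$$\chi_a(1-\chi_a)\le\kappa_*,\qquad a_0\in L^\infty(\Omega),\qquad\sigma_0\in W^{1,\infty}(\Omega),\qquad\min_{\overline\Omega}\sigma_0>\chi_a.\tag{2.5}$$

*Then there is a constant $c$ such that $L_j(M)\le cM^{j/4}$ for $j=0,1,2,3$ and all $M\ge1$. Consequently, as $M\to\infty$,*

$$L_j(M)\asymp M^{j/4}\qquad\text{and}\qquad K_2(M)\asymp M^{3/4}.$$

**Remark 2.3.** Under (2.5), the map $u\mapsto(\varphi,\mu,n)$ therefore extends to a globally Lipschitz map on the whole nonnegative cone of $L^2(Q)$. The threshold $\kappa_*$ does not depend on $\Omega$, $T$ or the data. We have not computed it, and we do not know whether the smallness condition is necessary.

The subsystem (1.3)–(1.4) is closed. We set

$$\mathcal L:=\partial_t-\Delta,\qquad\kappa:=\chi_a(1-\chi_a),\qquad w:=\frac{\sigma-\chi_a}{1-\chi_a},$$

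and rewrite it as

$$\mathcal La+\kappa\operatorname{div}(a\nabla w)=a-a^2+u,\qquad\mathcal Lw=1-w-aw.\tag{2.6}$$

Its linearization in a direction $h$ reads

$$\mathcal L\alpha+\kappa\operatorname{div}(\alpha\nabla w+a\nabla\omega)=(1-2a)\alpha+h,\qquad\mathcal L\omega=-(1+a)\omega-w\alpha.\tag{2.7}$$

The Gaussian bounds for the Neumann heat kernel and its gradient [5] give, for $0<t\le T$ and $1\le p\le\infty$,

$$\|e^{t\Delta}v\|_\infty\le ct^{-1/p}\|v\|_p,\qquad\|\nabla e^{t\Delta}v\|_\infty+\|e^{t\Delta}\operatorname{div}\boldsymbol v\|_\infty\le ct^{-1/2-1/p}(\|v\|_p+\|\boldsymbol v\|_p),\tag{2.8}$$

where $\boldsymbol v\cdot\boldsymbol n=0$ on $\Gamma$. They also give $\|\nabla e^{t\Delta}v\|_\infty\le c\|v\|_{W^{1,\infty}(\Omega)}$.

Since $a\in L^\infty(L^p(\Omega))$ for every finite $p$, Duhamel's formula shows that $\nabla w$, and then $a$, are continuous on $\overline\Omega\times(0,T]$. They are bounded in $Q$ if $a_0$ and $\nabla\sigma_0$ are bounded. By parabolic regularity [11], $a$ and $w$ are smooth on $\overline\Omega\times(t_1,t_2]$ whenever $u$ is.

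From now on, $C$ denotes absolute constants. The letter $c$ denotes positive constants that may depend on $\Omega$, $T$, the structure and the initial data, but not on $M$ or on the controls being compared.

## 3. Lower bounds

For $\vartheta\in[0,1]$ and $\lambda\in[-\chi_a/(1-\chi_a),1]$, put $f(z):=1+\vartheta\cos z$ and consider the $2\pi$-periodic problem

$$\mathsf A_s-\mathsf A_{zz}+\kappa(\mathsf A\mathsf W_z)_z=f-\mathsf A^2,\qquad\mathsf W_s-\mathsf W_{zz}=-\mathsf A\mathsf W,\qquad(\mathsf A,\mathsf W)|_{s=0}=(0,\lambda).\tag{3.1}$$

By local parabolic theory, there is $s_0>0$ such that the solution exists for $s\in[0,s_0]$ and is smooth in $(z,s,\vartheta,\lambda)$. For $\vartheta=0$, it is given by $\mathsf A=\tanh s$ and $\mathsf W=\lambda/\cosh s$.

**Lemma 3.1.** *Let $\vartheta\in C_c^\infty(\Omega)$ take values in $[0,1]$, and let $0<\tau<\tau+s_0\varepsilon^2\le T$. Assume that $\|a(\tau)\|_\infty+\|w(\tau)\|_{C^2(\overline\Omega)}\le L$ and that*

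$$u=\varepsilon^{-4}\bigl(1+\vartheta(x)\cos(x_1/\varepsilon)\bigr)\qquad\text{for }\tau<t<\tau+s_0\varepsilon^2 .$$

*Let $\mathsf A^\varepsilon,\mathsf W^\varepsilon$ be the solution of (3.1) evaluated at $\bigl(x_1/\varepsilon,(t-\tau)/\varepsilon^2,\vartheta(x),w(x,\tau)\bigr)$. If $\varepsilon$ is small, depending on $L$ and $\vartheta$, then on this time interval*

$$e(t):=\|\varepsilon^2a-\mathsf A^\varepsilon\|_\infty+\|w-\mathsf W^\varepsilon\|_\infty+\varepsilon\|\nabla(w-\mathsf W^\varepsilon)\|_\infty\le c_{L,\vartheta}\,\varepsilon .$$

*Proof.* With $f=1+\vartheta(x)\cos(x_1/\varepsilon)$, the pair $(\hat a,w)$, where $\hat a:=\varepsilon^2a$, solves

$$\mathcal L\hat a+\kappa\operatorname{div}(\hat a\nabla w)=\varepsilon^{-2}(f-\hat a^2)+\hat a,\qquad\mathcal Lw=1-w-\varepsilon^{-2}\hat aw .$$

By (3.1), the pair $(\mathsf A^\varepsilon,\mathsf W^\varepsilon)$ solves the same equations up to errors that are uniformly $O(\varepsilon^{-1})$. It satisfies the Neumann conditions, since $\vartheta=0$ near $\Gamma$ and $\partial_{\boldsymbol n}w(\tau)=0$. As long as $e\le1$, Duhamel's formula and (2.8) with $p=\infty$ yield

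$$e(t)\le L\varepsilon^2+c_{L,\vartheta}\int_\tau^t\bigl(\varepsilon^{-2}+\varepsilon^{-1}(t-t')^{-1/2}\bigr)\bigl(e(t')+\varepsilon\bigr)\,dt'.$$

In the variable $s=(t-\tau)/\varepsilon^2$, the kernel becomes $1+(s-s')^{-1/2}$. The singular Gronwall lemma gives $e\le c_{L,\vartheta}\varepsilon$, and a continuity argument completes the proof. ∎

We now prove Theorem 2.1.

**Choice of $h$.** Let $(a^0,w^0)$ correspond to the zero control. By (2.6), $w^0$ does not vanish identically, so we can fix $\tau\in(0,T)$ with $w^0(\tau)\not\equiv0$. Let $h:=\rho^{-4}$ for $\tau-s_0\rho^2<t<\tau$ and $h:=0$ otherwise, and let $(a^h,w^h)$ be the corresponding solution. Lemma 3.1 with $\vartheta=0$ shows that $w^h(\tau)\to w^0(\tau)/\cosh s_0$ uniformly as $\rho\to0$.

We fix a small $\rho$ and a point $x_0\in\Omega$ such that $\lambda_1:=w^h(x_0,\tau)$ differs from $\lambda_2:=w^0(x_0,\tau)$. Both solutions are smooth at time $\tau$.

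**Expansion of the periodic solutions.** Let $(\mathsf A_i,\mathsf W_i)$ solve (3.1) with $\vartheta=1$ and $\lambda=\lambda_i$. The following expansions hold together with their $z$-derivatives:

$$\mathsf A_i=sf+O(s^2),\qquad\mathsf W_i=\lambda_i\Bigl(1-\frac{s^2}2f\Bigr)+O(s^3).$$

Hence the difference of the fluxes is $\delta(\mathsf A\mathsf W_z)=-\frac12\,\delta\lambda\,s^3ff'+O(s^4)$. Subtracting the equations for $\mathsf A_i$, we obtain

$$\delta\mathsf A=\frac{\kappa\,\delta\lambda}8s^4(ff')'+O(s^5).$$

Let $\langle\cdot\rangle$ be the mean over a period. Since $\langle f(f')^2\rangle=1/2$, an integration by parts gives

$$\frac d{ds}\langle\delta\mathsf A\rangle=-\langle(\mathsf A_1+\mathsf A_2)\,\delta\mathsf A\rangle=\frac{\kappa\,\delta\lambda}8s^5+O(s^6).$$

We can thus fix $s_1\in(0,s_0]$ such that

$$\langle\delta\mathsf A(s_1)\rangle\ne0\qquad\text{and}\qquad\langle|\delta\mathsf W_z(s_1)|^2\rangle>0.\tag{3.2}$$

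By continuity, (3.2) persists, with the same sign, if $\lambda_1,\lambda_2$ are replaced by $w^h(x,\tau),w^0(x,\tau)$ for $x$ in a small closed disk $\Omega'\subset\Omega$ centered at $x_0$.

**Conclusion.** Choose $\vartheta$ as in Lemma 3.1 with $\vartheta=1$ on $\Omega'$, and put $\varepsilon:=(2/M)^{1/4}$. Let $u$ be the control of that lemma, extended by zero. For large $M$, both $u$ and $u+h$ belong to $\mathcal U_M$, and the lemma applies to both states.

Put $t_\varepsilon:=\tau+s_1\varepsilon^2$, and fix a nonzero function $v\in C_c^\infty(\Omega')$ with $v\ge0$. Averaging over the fast variable and using (3.2), we find that

$$\lim_{\varepsilon\to0}\varepsilon^2\int_\Omega\delta a(t_\varepsilon)\,v\ne0,\qquad\lim_{\varepsilon\to0}\varepsilon^2\int_{\Omega'}|\partial_{x_1}\delta w(t_\varepsilon)|^2>0 .$$

Hence $\|\delta a(t_\varepsilon)\|_{V^*}\ge c\varepsilon^{-2}$ and $\|\nabla\delta\sigma(t_\varepsilon)\|_H\ge c\varepsilon^{-1}$, which proves the first two bounds. Since $\delta a(\tau)$ is independent of $\varepsilon$, we also have

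$$\|\partial_t\delta a\|_{L^2(V^*)}\ge(t_\varepsilon-\tau)^{-1/2}\|\delta a(t_\varepsilon)-\delta a(\tau)\|_{V^*}\ge c\varepsilon^{-3}.$$

Finally, $\delta\sigma(\tau)\not\equiv0$ gives the assertion on $L_0$. ∎

## 4. An auxiliary inequality

In the rest of the paper we assume (2.5), and we decrease $\kappa_*\le1/4$ finitely many times. The comparison principle gives $0<w\le1$.

In this section and the next, $u,h\in C_c^\infty(Q)$ and $u\ge0$. We choose $t_0>0$ such that $u$ and $h$ vanish for $t\le t_0$, and we work on $\overline\Omega\times[t_0,T]$. There the solutions of (2.6) and (2.7) are smooth, and $\alpha(t_0)=\omega(t_0)=0$.

For parameters $\Lambda\ge1$ and $N>0$ to be chosen later, **we multiply $\alpha$, $\omega$ and $h$ by $N^{-1}e^{-(2\Lambda+1)t}$ and keep their names.** This adds a damping term with coefficient $2\Lambda+1$ to both equations in (2.7).

**A change of variables.** We define

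$$E:=e^{-\kappa w/2},\qquad b:=Ea,\qquad l:=-\int_w^1e^{-\kappa s/2}\,\frac{ds}s,\qquad r:=\frac Ew,\qquad\gamma:=\frac{1+\kappa w/2}E .$$

The variations of $b$ and $l$ are

$$\beta:=E\Bigl(\alpha-\frac\kappa2a\omega\Bigr)\qquad\text{and}\qquad\xi:=r\omega .$$

We also put $q:=e^l$ and $\zeta:=q^{1/8}\xi$. Regarding $w,E,r,\gamma$ as functions of $l$, we have

$$w\le q\le\min\{1,e^{\kappa/2}w\},\qquad w'=1/r,\qquad r'=-\gamma r,\qquad E'=-\kappa w/2,$$

$$\gamma\ge1,\qquad|\gamma-1|+|\gamma'|+|\gamma''|+|E''|\le C\kappa .$$

In the equation for $b$, the terms $\nabla a\cdot\nabla w$ cancel, and we obtain

$$\mathcal Lb=Eu+b-b^2+\kappa\Bigl[-b\Delta w-\frac\kappa4b|\nabla w|^2+e_1b+e_2b^2\Bigr].\tag{4.1}$$

Here $e_1:=(w-1)/2$ and $e_2:=w/(2E)-(E^{-1}-1)/\kappa$ are bounded by $C$, together with their $w$-derivatives. With $\mathcal P:=\mathcal L+2(b+\Lambda)$, the linearization of (4.1) is

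$$\begin{aligned}\mathcal P\beta=Eh+\kappa\Bigl[&-\tfrac12E\omega u-\beta\Delta w-b\Delta\omega-\tfrac\kappa4\bigl(\beta|\nabla w|^2+2b\nabla w\cdot\nabla\omega\bigr)\\&+(e_1+2e_2b)\beta+(b\,\partial_we_1+b^2\partial_we_2)\,\omega\Bigr].\end{aligned}\tag{4.2}$$

The pairs $Y:=(l,\xi)$ and $B:=(b,\beta)$ satisfy $\mathcal LY=-B+R$, where $R=R_1+R_2+R_3$ and

$$R_1=\bigl(\gamma|\nabla l|^2,\ 2\gamma\nabla l\cdot\nabla\xi+\gamma'\xi|\nabla l|^2\bigr),\qquad R_2=(r,\,-\gamma r\xi),$$

$$R_3=\bigl(-E,\,-(E'+2\Lambda+1)\xi\bigr).$$

**The auxiliary function.** Let $\xi_1:=q^{1/8}\nabla\xi$ and $\xi_2:=q^{1/8}\nabla^2\xi$, and set

$$P_l:=q^{3/2}|\nabla l|^2,\qquad D_l:=q^{3/2}\bigl(|\nabla^2l|^2+|\nabla l|^4\bigr),$$

$$P_\xi:=q^{3/2}|\xi_1|^2,\qquad D_\xi:=q^{3/2}\bigl(|\xi_2|^2+|\xi_1|^4\bigr).$$

With $P:=P_l+P_\xi$ and $D:=D_l+D_\xi$, we have $P^2\le2D$. For $K:=8\cdot40^2$ and a constant $K_0$, we define

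$$U(l,\xi):=q^{3/2}\Bigl(K_0+\frac K2\zeta^2+\frac1{12}\zeta^4\Bigr),\qquad\Pi:=U_{ij}\nabla Y^i\cdot\nabla Y^j,\qquad Z:=\Pi-U_jB^j .$$

Subscripts on $U$ denote derivatives with respect to $Y$, and repeated indices are summed.

**Lemma 4.1.** *There is an absolute constant $K_0$ such that, for $\kappa_*$ small, the following holds. Suppose that $|\zeta|\le40$, and let $\Theta$ be a function with $\Theta\ge\max\{b+\Lambda,|\beta|\}$. Then $P\le\Pi\le CP$, $|U_j|\le C$, and*

$$\mathcal LZ\le-\tfrac18D+C\bigl(\Theta^2+|\mathcal Lb|+|\mathcal L\beta|\bigr),\tag{4.3}$$

$$|\nabla^2w|^2+|\nabla w|^4+|\nabla^2\omega|^2+|\nabla\omega|^4\le CD,\qquad|\nabla w|^2\le CP.\tag{4.4}$$

*Proof.* We first observe that

$$\partial_l^i\partial_\xi^jU=q^{3/2+j/8}\times(\text{a polynomial in }\zeta).\tag{4.5}$$

Since $U_{\xi\xi}=q^{7/4}(K+\zeta^2)$, and $K_0$ contributes $\frac94K_0P_l$ to $\Pi$, the bounds for $\Pi$ and $U_j$ hold once $K_0$ is large.

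Next, $\omega=w'\xi$, and the first three $l$-derivatives of $w$ are bounded by $Cq$. Hence

$$|\nabla w|+|\nabla\omega|\le Cq^{7/8}(|\nabla l|+|\xi_1|),$$

$$|\nabla^2w|+|\nabla^2\omega|\le Cq^{7/8}\bigl(|\nabla^2l|+|\nabla l|^2+|\xi_2|+|\xi_1|^2\bigr).$$

As $q\le1$, this gives (4.4); for its last assertion we use $|\nabla w|\le Cq|\nabla l|$.

**The cancellation.** The terms of $\mathcal L\Pi$ that contain $B$ are

$$-2U_{ij}\nabla Y^i\cdot\nabla B^j-U_{ijk}B^k\,\nabla Y^i\cdot\nabla Y^j .$$

The same two terms occur in $\mathcal L(U_jB^j)$. Therefore

$$\mathcal LZ=\mathcal T[U]+U_{jk}B^j(B^k-R^k)-U_j\mathcal LB^j,\tag{4.6}$$

where

$$\begin{aligned}\mathcal T[U]:={}&-2U_{ij}\nabla^2Y^i:\nabla^2Y^j-4U_{ijk}\nabla^2Y^i(\nabla Y^j,\nabla Y^k)\\&-U_{ijkl}(\nabla Y^i\cdot\nabla Y^j)(\nabla Y^k\cdot\nabla Y^l)\\&+2U_{ij}\nabla Y^i\cdot\nabla R^j+U_{ijk}R^k\,\nabla Y^i\cdot\nabla Y^j .\end{aligned}$$

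This expression is linear in $U$, and we write $U=K_0q^{3/2}+\widetilde U$.

**The term $q^{3/2}$.** A direct computation gives

$$\begin{aligned}\tfrac49\,\mathcal T[q^{3/2}]={}&q^{3/2}\Bigl[-2|\nabla^2l|^2-(6-4\gamma)\nabla^2l(\nabla l,\nabla l)-\bigl(\tfrac94-\tfrac32\gamma-2\gamma'\bigr)|\nabla l|^4\Bigr]\\&+\bigl[(\tfrac32-2\gamma)r-\tfrac32E+\kappa w\bigr]P_l .\end{aligned}$$

For $\gamma\equiv1$, the first bracket is at most $-\frac18(|\nabla^2l|^2+|\nabla l|^4)$, by Young's inequality. Thus, for $\kappa_*$ small,

$$\mathcal T[q^{3/2}]\le-\tfrac15D_l-rP_l.\tag{4.7}$$

**The term $\widetilde U$.** Consider first the part of $\mathcal T[\widetilde U]$ that does not involve $R_2$ or $R_3$. By (4.5), it equals $q^{3/2}$ times a sum of monomials with bounded coefficients. These monomials have degree four if $\nabla l,\xi_1$ are given degree one and $\nabla^2l,\xi_2$ degree two. Every term of $R_1$ and $\nabla R_1$ contains a derivative of $l$. Hence the monomials without derivatives of $l$ add up to

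$$-2(K+\zeta^2)|\xi_2|^2-8\zeta\,\xi_2(\xi_1,\xi_1)-2|\xi_1|^4\le-(2K-14\zeta^2)|\xi_2|^2-|\xi_1|^4 .$$

Applying Young's inequality to the other monomials, we bound this part by $-\frac12D_\xi+CD_l$.

The contribution of $R_2$ is a quadratic form in $(\nabla l,\nabla\xi)$. The coefficient of $|\nabla\xi|^2$ is

$$r\bigl(U_{\xi\xi l}-\gamma\xi U_{\xi\xi\xi}-2\gamma U_{\xi\xi}\bigr)=rq^{7/4}\Bigl[\bigl(\tfrac74-2\gamma\bigr)(K+\zeta^2)+2\bigl(\tfrac18-\gamma\bigr)\zeta^2\Bigr]\le-\tfrac14rq^{7/4}.$$

The remaining terms are bounded by $Cr(\sqrt{P_lP_\xi}+P_l)$. So $R_2$ contributes at most $CrP_l$.

Finally, $R_3$ contributes at most $C\Lambda P\le\frac14D+C\Lambda^2$.

**Conclusion.** None of the constants in the estimates for $\widetilde U$ depends on $K_0$. In view of (4.7), we can fix $K_0$ so large that $\mathcal T[U]\le-\frac14D+C\Lambda^2$. Since $q^{3/2}r\le C$, we also have

$$|U_{jk}B^j(B^k-R^k)|\le C\Theta(\Theta+P)\le\tfrac18D+C\Theta^2 .$$

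Now (4.3) follows from (4.6). ∎

## 5. Pointwise estimates

**Proposition 5.1.** *Let $u,h\in C_c^\infty(Q)$ with $u\ge0$. Then*

$$a+|\nabla w|^2\le c\bigl(1+\|u\|_\infty^{1/2}\bigr)\quad\text{in }Q.\tag{5.1}$$

*Moreover, there is a function $y\ge0$ with $\|y\|_Q\le c$ such that the solution of (2.7), before rescaling, satisfies*

$$|\omega|\le c\|h\|_Q\,w^{7/8},\qquad|\alpha|\le c\|h\|_Q(1+a+y)\quad\text{in }Q.\tag{5.2}$$

*Proof.* By (2.5) and the observations following (2.8), the untreated solution has bounded $a^0$ and $\nabla w^0$. By comparison, $w^0$ is then bounded away from zero. We require that

$$\Lambda\ge1+\sup_Q\bigl(a^0+|\nabla\ln w^0|^2\bigr),$$

which gives $b+|\nabla l|^2\le\Lambda$ at $t=t_0$. Below, $\Lambda$ is enlarged once more, depending only on $\Omega$.

**Normalization.** Let $\mathcal G$ and $\mathcal G_0$ be the inverses of $\mathcal P$ and $\mathcal L$, with Neumann conditions and zero data at $t_0$. On nonnegative functions, $0\le\mathcal G\le\mathcal G_0$.

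The operator $\mathcal G_0$ maps $L^2(Q)$ into $L^\infty(V)\subset L^{24}(Q)$. By (2.8), it maps $L^3(Q)$ into $L^\infty(Q)$. Hence there is $c_1=c_1(\Omega,T)>0$ such that the functions

$$g:=c_1|h|/\|h\|_Q,\qquad y:=\mathcal Gg,\qquad\theta:=1+\mathcal G_0(y^8)$$

satisfy $\|y\|_Q\le c$ and $1\le\theta\le2$. Here $h$ is the direction before rescaling.

We put $\Theta:=b+\Lambda+y$. Let $N$ be the smallest number such that $N\ge4\|h\|_Q/c_1$ and the rescaled $\beta$ satisfies $|\beta|\le\Theta$. Then, after rescaling,

$$|\beta|\le\Theta,\qquad|h|\le g/4 .$$

If $h=0$, we take $g=y=0$ and $N=1$. Our aim is to improve the first inequality to $|\beta|\le\Theta/2$.

**First estimate.** The equation for $\omega$ can be written as

$$\Bigl(\mathcal L+2\Lambda+2+a+\frac\kappa2aw\Bigr)\omega=-\frac{w\beta}E,$$

and its right-hand side is bounded in modulus by $2w(a+\Lambda+y)$. The function $\overline\omega:=w^{7/8}\theta^{1/8}$ is concave in $(w,\theta)$. Hence

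$$\mathcal L\overline\omega\ge\overline\omega\Bigl(-\frac78(1+a)+\frac{y^8}{16}\Bigr).$$

Since $\overline\omega\ge w$ and $y\le1+y^8$, we infer that

$$(\mathcal L+2\Lambda+2+a)\,\overline\omega\ge\frac w{16}(a+\Lambda+y).$$

The comparison principle yields

$$|\omega|\le32\,\overline\omega\le35\,w^{7/8},\qquad\text{whence}\qquad|\zeta|\le40.\tag{5.3}$$

Lemma 4.1 therefore applies.

**Second estimate.** Put $S:=u+g+\Theta^2$. From (4.1), (4.2), (4.4) and (5.3), we obtain

$$|\mathcal Lb-Eu-b+b^2|+|\mathcal P\beta-Eh|\le C\kappa(S+D).\tag{5.4}$$

In particular, $|\mathcal Lb|+|\mathcal L\beta|+|\mathcal L\Theta|\le CS+C\kappa D$. Set $X:=Z+C_1\Theta$, where $C_1$ is a sufficiently large absolute constant. For $\kappa_*$ small, Lemma 4.1 gives

$$P+\Theta\le X\le C(P+\Theta),\qquad\mathcal LX\le-\tfrac1{10}D+CS.\tag{5.5}$$

**The boundary condition.** If $v_1,v_2$ have vanishing normal derivatives, then $\partial_{\boldsymbol n}(\nabla v_1\cdot\nabla v_2)=-2\mathfrak k\,\nabla v_1\cdot\nabla v_2$ on $\Gamma$, where $\mathfrak k$ is the curvature. Thus

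$$\partial_{\boldsymbol n}X=-2\mathfrak k\Pi\le kX$$

for some $k=k(\Omega)>0$. Choose $d\in C^\infty(\overline\Omega)$ with $d\ge0$, and with $d=0$ and $\partial_{\boldsymbol n}d=-1$ on $\Gamma$. Define

$$\widehat X:=\Phi(X,x),\qquad\Phi(X,x):=X-k\sqrt X\bigl(1+e^{-\sqrt X\,d(x)}\bigr).$$

With $s:=\sqrt X\,d$, we have

$$\Phi_X=1-\frac{k\,(1+(1-s)e^{-s})}{2\sqrt X},\qquad\Phi_{XX}=\frac{k\,(1+(1+s-s^2)e^{-s})}{4X^{3/2}}\ge\frac k{8X^{3/2}} .$$

Moreover, $|\nabla_x\Phi_X|\le c_\Omega$ and $|\Delta_x\Phi|\le c_\Omega X^{3/2}$, where $c_\Omega$ depends only on $\Omega$.

Recall that $X\ge\Lambda$. For $\Lambda\ge16k^2$, we have $X/2\le\widehat X\le X$ and $1/2\le\Phi_X\le1$. It follows that

$$\partial_{\boldsymbol n}\widehat X=\Phi_X\,\partial_{\boldsymbol n}X-kX\le0\quad\text{on }\Gamma.$$

By Young's inequality,

$$\mathcal L\widehat X=\Phi_X\mathcal LX-\Phi_{XX}|\nabla X|^2-2\nabla_x\Phi_X\cdot\nabla X-\Delta_x\Phi\le\Phi_X\mathcal LX+c_\Omega X^{3/2}.$$

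Since $X^{3/2}\le\Lambda^{-1/2}X^2\le C\Lambda^{-1/2}(D+\Theta^2)$, we can now fix $\Lambda$ such that

$$\mathcal L\widehat X\le-\tfrac1{30}D+CS,\qquad\mathcal P\widehat X\le-\tfrac1{60}D+CS.\tag{5.6}$$

For the second inequality we used $2(b+\Lambda)\widehat X\le C\Theta(\sqrt D+\Theta)$. Note that the constants $C$ depend neither on $\Lambda$ nor on $\Omega$.

**Closing the estimate.** We have $\widehat X\ge0$ and $\widehat X(t_0)\le C\Lambda$. Hence (5.6) and the comparison principle give

$$\mathcal GD\le C\Lambda+C\mathcal GS.\tag{5.7}$$

On the other hand, (5.4) implies that

$$\mathcal P(b+\Lambda)\ge\tfrac12u+(b+\Lambda)^2-C\kappa(S+D).$$

By comparison,

$$\mathcal G\bigl(u+(b+\Lambda)^2\bigr)\le2(b+\Lambda)+C\kappa\,\mathcal G(S+D).$$

Furthermore, $\mathcal Gg=y$ and $\mathcal G(y^2)\le\mathcal G(1)+\mathcal G_0(y^8)\le2$. Combining these bounds with (5.7), we obtain

$$\mathcal G(S+D)\le C\Theta+C\kappa\,\mathcal G(S+D).$$

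For $\kappa_*$ small, this means that $\mathcal G(S+D)\le C\Theta$. Returning to (5.4), and decreasing $\kappa_*$ again, we conclude that

$$|\beta|\le\mathcal G|h|+C\kappa\,\mathcal G(S+D)\le\tfrac14y+C\kappa\Theta\le\tfrac12\Theta .$$

If $h\neq0$, the minimality of $N$ now forces $N=4\|h\|_Q/c_1$. Since $\alpha=\beta/E+\kappa a\omega/2$, undoing the rescaling gives (5.2).

**Proof of (5.1).** Take $h=0$, so that $S=u+(b+\Lambda)^2$. Put $\Psi:=b+\epsilon\widehat X$, where $\epsilon>0$ is a small absolute constant. By (5.4) and (5.6), if $\kappa_*$ is small compared with $\epsilon$, then

$$\mathcal L\Psi\le2u+C\Lambda^2-\tfrac12b^2-\tfrac\epsilon{60}D\le2\|u\|_\infty+C\Lambda^2-C^{-1}\Psi^2 .$$

In addition, $\partial_{\boldsymbol n}\Psi\le0$ and $\Psi(t_0)\le C\Lambda$. Therefore $\Psi\le C(\Lambda+\|u\|_\infty^{1/2})$. By (4.4) and (5.5), $a+|\nabla w|^2\le C\Psi$.

For $t\le t_0$, the solution is the untreated one and $\alpha=\omega=0$. This completes the proof. ∎

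## 6. Upper bounds

We now prove Theorem 2.2. Let $M\ge1$. We first take $u\in\mathcal U_M\cap C_c^\infty(Q)$ and $h\in C_c^\infty(Q)$, and we estimate the linearized solution without rescaling.

**The signal.** Testing the equation for $w$ by $1$ and by $w$ gives

$$\int_Qaw+\int_Q|\nabla w|^2\le c.\tag{6.1}$$

By (2.7) and (5.2), $|\mathcal L\omega|\le c\|h\|_Q(aw^{7/8}+1+y)$. We test by $\omega$ and use (5.2), (6.1) and $w^{7/4}\le w$. This yields

$$\|\omega\|_{L^\infty(Q)\cap L^2(V)}\le c\|h\|_Q.\tag{6.2}$$

By (5.1) and (6.1), we also have $\int_Qa^2w^{7/4}\le cM^{1/2}$. Parabolic regularity then gives

$$\|\omega\|_{\mathcal X_4}\le c\|\mathcal L\omega\|_Q\le cM^{1/4}\|h\|_Q.\tag{6.3}$$

**The vasculature.** From (5.1), (5.2), (6.1) and (6.2), we infer that

$$\|\alpha\nabla w+a\nabla\omega\|_Q\le c\|h\|_Q\bigl(M^{1/2}+\|y\|_Q\|\nabla w\|_\infty\bigr)\le cM^{1/2}\|h\|_Q .$$

Testing the first equation in (2.7) by $\alpha$, we obtain

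$$\|\alpha\|_{L^\infty(H)\cap L^2(V)}+\|a^{1/2}\alpha\|_Q\le cM^{1/2}\|h\|_Q.\tag{6.4}$$

Consequently, $\|a\alpha\|_Q\le cM^{1/4}\|a^{1/2}\alpha\|_Q\le cM^{3/4}\|h\|_Q$. A comparison of terms in (2.7) shows that

$$\|\partial_t\alpha\|_{L^2(V^*)}\le cM^{3/4}\|h\|_Q.\tag{6.5}$$

**The tumor and the nutrient.** We use here the proof of the stability estimate and of the separation property in [3, Section 3]. In the first a priori estimate of that proof, one can omit the tests of (1.3) and (1.4) and the corresponding terms of the energy. The estimates for $(\varphi,\mu,n)$ then involve $(a,\sigma,u)$ only through the source $c_\sigma\sigma$ in (1.2), and only through its norms in $L^4(Q)$ and $L^2(V)$.

These norms are bounded independently of $M$, by $0\le\sigma\le1$ and (6.1). Hence $\varphi$ takes values in a fixed compact subset of $D(F)$, and $\|\varphi\|_{L^\infty(H^3(\Omega))}\le c$. In particular,

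$$\|F''(\varphi)\|_{L^\infty(W^{1,\infty}(\Omega))}\le c.\tag{6.6}$$

The variations $(\psi,\eta,\nu)$ of $(\varphi,\mu,n)$ satisfy

$$\partial_t\psi+\Delta^2\psi=\Delta\bigl(F''(\varphi)\psi-\chi_\varphi\nu\bigr)+(\mathbb h'(\varphi)-m)\psi,\qquad\eta=-\Delta\psi+F''(\varphi)\psi,$$

$$\mathcal L\nu=(\chi_\varphi+c_\varphi)\psi+c_n\nu+c_\sigma(1-\chi_a)\omega .$$

Testing by $\psi$ and $\nu$ and applying Gronwall's lemma, we bound $\psi$ in $L^\infty(H)\cap L^2(W)$ and $\nu$ in $L^\infty(H)$ by $c\|\omega\|_Q$. The last equation then gives the same bound for $\nu$ in $\mathcal X_4$.

By (6.6), the right-hand side of the equation for $\psi$ obeys this bound in $L^2(V^*)$. Therefore $\psi$ obeys it in $\mathcal X_1\cap L^2(H^3(\Omega))$, and

$$\|\psi\|_{\mathcal X_1}+\|\eta\|_{\mathcal X_2}+\|\nu\|_{\mathcal X_4}\le c\|\omega\|_Q\le c\|h\|_Q.\tag{6.7}$$

**Conclusion.** For $u_1,u_2\in\mathcal U_M\cap C_c^\infty(Q)$, we apply (6.2)–(6.5) and (6.7) along the segment joining them, with $h=u_1-u_2$. The mean value inequality gives (2.2)–(2.4) with the constants $cM^{j/4}$. For the $L^\infty(Q)$ norm, we apply it to $\int_Q\sigma v$ with $v\in L^2(Q)$ and $\|v\|_{L^1(Q)}\le1$.

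Every element of $\mathcal U_M$ is the limit in $L^2(Q)$ of elements of $\mathcal U_M\cap C_c^\infty(Q)$. By (2.1), the estimates pass to the limit. Thus $L_j(M)\le cM^{j/4}$ for $j=0,1,2,3$, and $K_2(M)\le cM^{3/4}$. The opposite inequalities for large $M$ follow from Theorem 2.1. ∎

## References

[1] A. Agosti, A. G. Lucifero, S. Luzzi, An image-informed Cahn–Hilliard Keller–Segel multiphase field model for tumor growth with angiogenesis, *Appl. Math. Comput.* 445 (2023), 127834.

[2] A. Agosti, A. Signori, Analysis of a multi-species Cahn–Hilliard–Keller–Segel tumor growth model with chemotaxis and angiogenesis, arXiv:2311.13470.

[3] P. Colli, G. Gilardi, A. Signori, J. Sprekels, Solvability and optimal control of a multi-species Cahn–Hilliard–Keller–Segel tumor growth model, arXiv:2407.18162.

[4] P. Braz e Silva, F. Guillén-González, C. F. Perusato, M. A. Rodríguez-Bellido, Bilinear optimal control for weak solutions of the Keller–Segel logistic model in 2D domains, arXiv:2206.15111.

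[5] S. D. Eidel'man, S. D. Ivasishen, Investigation of the Green's matrix of a homogeneous parabolic boundary value problem, *Trudy Moskov. Mat. Obšč.* 23 (1970), 179–234.

[6] A. Friedman, J. I. Tello, Stability of solutions of chemotaxis equations in reinforced random walks, *J. Math. Anal. Appl.* 272 (2002), 138–163.

[7] G. Gilardi, A. Signori, J. Sprekels, Nutrient control for a viscous Cahn–Hilliard–Keller–Segel model, arXiv:2309.09052.

[8] R. S. Hamilton, A matrix Harnack estimate for the heat equation, *Comm. Anal. Geom.* 1 (1993), 113–126.

[9] H.-Y. Jin, T. Xiang, Chemotaxis effect vs logistic damping on boundedness in the 2-D minimal Keller–Segel model, arXiv:1804.02501.

[10] J. Lankeit, Y. Wang, Global existence, boundedness and stabilization in a high-dimensional chemotaxis system with consumption, *Discrete Contin. Dyn. Syst.* 37 (2017), 6099–6121.

[11] O. A. Ladyženskaja, V. A. Solonnikov, N. N. Ural'ceva, *Linear and Quasilinear Equations of Parabolic Type*, Amer. Math. Soc., 1968.

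[12] N. Mizoguchi, Ph. Souplet, Nondegeneracy of blow-up points for the parabolic Keller–Segel system, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 31 (2014), 851–875.

[13] F. Shi, W. Wang, G. Yang, Global classical solutions for chemotaxis with signal consumption in bounded domains of arbitrary dimension, arXiv:2612.03707.

[14] Y. Tao, Boundedness in a chemotaxis model with oxygen consumption by bacteria, *J. Math. Anal. Appl.* 381 (2011), 521–529.

[15] M. Winkler, Boundedness in the higher-dimensional parabolic-parabolic chemotaxis system with logistic source, *Comm. Partial Differential Equations* 35 (2010), 1516–1537.
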